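# What Curious Coalitions Must Learn in Networked Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The information that agents must disclose in order to learn with small networked regret is determined up to logarithmic factors, for every fixed connected network, every fixed dimension and every coalition. Losses are convex, Lipschitz and chosen in advance. Agents follow the protocol, use private links and share no secrets beforehand. Leakage is the worst-case mutual information between all that a coalition sees and the complete loss streams of the other agents, given its own. For a large horizon $T$ and any expected regret target $R$ between $\sqrt T\log^2T$ and $T/3$, a single protocol has two properties. A coalition whose removal leaves the network connected learns $O(\log^9T)$ bits in total, even if it contains all agents but one. Any other coalition learns $O((T/R)\log^9T)$ bits. Conversely, every protocol with regret $R$ leaks $\Omega(T/R)$ bits to every coalition of the second kind. No trusted party, honest majority or computational assumption is used.**

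## I. Introduction

In networked online learning, each agent observes a private stream of losses and seeks decisions that are good for the losses of the whole network. Koppel, Jakubiec and Ribeiro [1] studied this goal through local regret and proposed a saddle point method aimed at regret of order $\sqrt T$. In their application, service providers train a common intrusion detector. The providers are unwilling to disclose proprietary data, so they exchange classifiers and multipliers rather than feature vectors.

The worst-case regret of this problem is now understood up to logarithmic factors [2]. Our subject is the disclosure. An agent cannot have small local regret without learning something about its peers, and it must keep reacting to their losses for $T$ rounds. How much does it have to learn, and how does the answer depend on the network?

The closest earlier work is that of Yan, Sundaram, Vishwanathan and Qi [3]. They show that a curious node cannot uniquely reconstruct the subgradients in distributed online gradient descent if the graph has connectivity greater than one and no node is adjacent to all others. This does not limit the amount of information revealed. Quantitative guarantees that depend on connectivity have been obtained from pairwise cancelling Gaussian masks, for averaging [4] and for optimization on fixed data [5]. They do not address regret on arbitrary streams.

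Differentially private online learning [6]–[8] protects a single loss function held by a trusted learner. Its optimal regret in fixed dimension was recently found up to logarithmic factors, through a learner that uses few distinct experts [8]. An $\varepsilon$-private learner has regret $\Omega(\min\{T,1/\varepsilon\})$. At regret near $\sqrt T$, extending these guarantees to a whole stream by group privacy therefore gives a bound $\varepsilon T$ of about $\sqrt T$ or more.

Secure computation can replace a trusted learner on a complete graph when the curious agents are a minority [9]. Without an honest majority, the only Boolean functions computable with perfect privacy are parities of local functions [10]. This excludes even the test of whether a sum has crossed a threshold.

In this paper we show that one property of a coalition decides the answer: whether its removal disconnects the network. For a fixed network and dimension, losses chosen in advance and regret $\tilde O(\sqrt T)$, the least leakage is $\tilde\Theta(\sqrt T)$ if it does and polylogarithmic if it does not. Section II defines leakage and gives two examples. Section III develops a learner that accesses the losses only through noisy sums whose total signal strength is polylogarithmic. Section IV bounds its regret and its leakage to all coalitions at once (Theorem 1). Section V proves the lower bounds (Theorem 2), and Section VI concludes.

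Several tools are borrowed. The masks are those of [4], [5], and noisy dyadic sums come from continual counting [11], [12]. The outer loop uses continuous exponential weights [13]. Running such weights on surrogate losses, and restarting when regret is negative, are familiar from bandit convex optimization [14]. The main lower bound uses the cut-and-paste property of protocols [15].

## II. Regret and Leakage in Networks

Consider a connected undirected graph with vertex set $V$, $N\ge2$ agents and diameter $D$. Write $n_i$ for the set of neighbors of $i$. In round $t$, agent $i$ plays $x_{i,t}\in X\subset\mathbb R^p$, observes a convex function $f_{i,t}$, and sends each neighbor a finite list of real numbers. A message is seen only by its sender and receiver. Agents know the graph and $T$. They have independent private coins, and they may also use public coins.

The local regret of agent $j$ is, as in [1],

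$$\mathbf{Reg}^j_T=\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(x_{j,t})-\min_{u\in X}\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(u).\tag{1}$$

A protocol *has regret $R$* if $\mathbb E\,\mathbf{Reg}^j_T\le R$ for every $j$ and all admissible losses.

A *coalition* is a nonempty proper subset $S\subset V$. Its members follow the protocol and pool what they see. Its *view* $W_S$ consists of its losses, its coins, the public coins and all messages it receives. We write $H=V\setminus S$ and call $S$ *separating* if the subgraph induced on $H$ is disconnected.

Let $f_S$ and $f_H$ denote the complete loss streams of the two groups. The *leakage* to $S$ is

$$\Lambda_S=\sup_\pi\ I(f_H;W_S\mid f_S),\tag{2}$$

where $\pi$ ranges over finitely supported distributions of all the losses. These may be correlated across agents and time, and the protocol does not know $\pi$. This is a network version of prior-free internal information cost [16]. Logarithms are natural unless a base is shown.

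Let $P_f$ be the law of the view for fixed losses $f$. For any family of laws $Q_{f_S}$ indexed by the coalition's own losses, the variational formula for mutual information gives

$$\Lambda_S\le\sup_f\ \mathrm{KL}(P_f\,\|\,Q_{f_S}).\tag{3}$$

Our upper bounds hold for the right side of (3).

### A. The saddle point method

The method of [1] updates

$$x_{j,t+1}=\mathcal P_X\Big[x_{j,t}-\epsilon\Big(\nabla f_{j,t}(x_{j,t})+\sum_{k\in n_j}(\lambda_{jk,t}-\lambda_{kj,t})\Big)\Big]$$

and sends the result to the neighbors of $j$. Start all agents at one interior point with zero multipliers. Give agent $j$ gradients $\pm v$ with independent signs, and give the others zero losses. For small $v\neq0$, the primal projection never acts. A neighbor that knows the first $t-1$ signs can compute the state of the network and read the next sign from $x_{j,t+1}$. The leakage is thus at least $T-1$ bits on every graph.

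### B. Cycles and paths

The providers in the security application of [1] form a cycle. No single provider is separating, and neither is any arc of consecutive providers. Our protocol leaks polylogarithmically many bits to each such coalition at regret $\tilde O(\sqrt T)$. If one link is deleted, each interior provider of the resulting path becomes separating. Every protocol with that regret must then leak $\tilde\Omega(\sqrt T)$ bits to each of them.

## III. Learning from Masked Measurements

The absolute constants $c_0,\dots,c_3$ are fixed in Section IV. Set

$$L=\lceil\log_2(4NpT)\rceil,\qquad \beta=c_0\sqrt L,\qquad \gamma=\frac1{64pL^{3/2}},\qquad M=2^{c_3L}.$$

### A. Measurements

Let $\phi=\sum_i\phi_i$, where agent $i$ can compute the number $\phi_i$ from its past losses and earlier answers. Write $\|\phi\|_1=\sum_i|\phi_i|$.

To *measure $\phi$ at noise level $\sigma$*, agent $i$ draws $Z_i\sim\mathcal N(0,1)$ and sends each neighbor $k$ a fresh mask $\lambda_{ik}\sim\mathcal N(0,N^2M)$. It then forms the announcement

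$$a_i=\frac{\phi_i}{\sigma}+\frac{Z_i}{\sqrt N}+\sum_{k\in n_i}(\lambda_{ik}-\lambda_{ki}).\tag{4}$$

The announcements are added along a shortest-path tree and the total is broadcast. The masks cancel, so all agents obtain the answer $\sigma\sum_ia_i=\phi+\sigma Z$, where $Z$ is a fresh standard Gaussian. A batch of measurements takes at most $2D+1$ rounds.

Divide time into blocks of $b=9D$ rounds, padding the last with zero losses. All agents play one common point throughout a block. Following [17], we run two copies of the learner, one on odd blocks and one on even blocks. Each copy has time for three successive batches between its blocks.

We describe one copy and call its blocks *steps*. There are at most $n=\lceil T/b\rceil$ steps. The loss $F$ of a step is the average of its $Nb$ functions $f_{i,t}$.

### B. Epochs

Steps are grouped into epochs. An epoch starts with a scale $\rho\ge\sqrt p$ and a log-concave probability measure $\mu$ on $X$, both known to all agents. Let $z$ and $\Sigma$ be the mean and covariance of $\mu$. The *probe points* $y_1,\dots,y_{2p}$ are obtained by adding to $z$ the columns of $\pm r\Sigma^{1/2}$, where $r=1/40$. Lemma 3 shows that they lie in the interior of $X$. Set

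$$\sigma_1=\frac{\rho}{4\beta L},\quad \sigma_2=\frac{\rho^2}{4\beta\sqrt L},\quad \sigma_3=\frac{\gamma\rho}{16p\beta},\quad \tau=c_2\,pL^{5/2}\rho.\tag{5}$$

Number the steps of the epoch $t=1,2,\dots$ and define

$$d_{k,t}=F_t(y_k)-F_t(z),\qquad d_k(B)=\sum_{t\in B}d_{k,t}.$$

A *dyadic interval* of level $j\in\{0,\dots,L-1\}$ is a set $\{a2^j+1,\dots,(a+1)2^j\}$ with $a\ge0$ an integer. Let $\mathcal D(t)$ be the partition of $[1,t]$ into dyadic intervals given by the binary expansion of $t$. After step $t$ the learner performs up to three stages.

1. For every $k$ and every dyadic $B$ ending at $t$, measure $d_k(B)$ at level $\sigma_1$. Call the answer $\hat d_k(B)$.
2. For an interval $I$, let $e(I)=\sum_k\sum_B\hat d_k(B)d_k(B)$, summed over dyadic $B$ whose last step lies in $I$. This is a sum of local terms because the answers $\hat d_k(B)$ are known to all. Measure $e(I)$ at level $\sigma_2$ for every dyadic $I$ ending at $t$. Let $\hat E_t$ be the sum of the answers for $I\in\mathcal D(t)$.
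3. If $\hat E_t\ge2\rho^2$, the epoch is *complete*. Let $\Delta(x)=\sum_{s\le t}(F_s(x)-F_s(z))$. At level $\sigma_3$, measure each value $\Delta(y_k)$ and the coordinates of a subgradient of $\Delta$ at each of $z,y_1,\dots,y_{2p}$. These subgradients are sums of local ones.

The play at step $t$ is

$$x_t=z+\sum_{k=1}^{2p}w_{k,t}(y_k-z),\qquad w_{k,t}=\frac1{4p}\Big(1-\mathrm{clip}\frac{\hat m_{k,t}}{3L^{3/2}\rho}\Big),\tag{6}$$

where clip is projection onto $[-1,1]$ and

$$\hat m_{k,t}=\sum_{B\in\mathcal D(t-1)}(L-1-\mathrm{level}\,B)\,\hat d_k(B).\tag{7}$$

Since $0\le w_{k,t}\le1/(2p)$, the play is a convex combination of $z$ and the probe points.

### C. Phases

Stage 3 estimates $2p+1$ tangent planes of $\Delta$. Let $h^\circ$ be the maximum of the exact planes and $h$ the maximum of the estimated ones. The next epoch uses the probability measure proportional to $e^{-h/\tau}\mu$. It is log-concave and is determined by the answers alone.

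A *phase* starts with $\mu$ uniform on $X$ and lasts for

$$J=\Big\lceil\frac{12\tau pL}{\gamma\rho}\Big\rceil=O(p^3L^5)\tag{8}$$

complete epochs. The first phase has scale $\rho_0$, and each new phase doubles the scale.

**Remark 1** A noisy measurement is informative only when the measured sum is large. Large dyadic sums indicate positive serial correlation at some time scale, and rule (6) turns that correlation into a gain. Each epoch therefore spends a bounded amount of information and earns a definite advantage. After $J$ epochs, the advantage pays for doubling the noise, and only logarithmically many doublings occur. Stage 2 detects that an epoch has spent its allowance by using linear measurements only.

## IV. Regret and Leakage Bounds

Our results use the following conditions.

**Assumption 1** *The set $X\subset\mathbb R^p$ is compact and convex, with nonempty interior and diameter $1$.*

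**Assumption 2** *Every $f_{i,t}$ is convex and $1$-Lipschitz on $X$.*

**Assumption 3** *The losses are chosen before play, independently of all coins.*

Other diameters and Lipschitz constants follow by scaling. The assumptions give $|d_{k,t}|\le1$ and $\|d_k(B)\|_1\le|B|$. In this section, $O(\cdot)$ hides only absolute constants.

We first bound leakage by the strength of the measured signals. For a nonseparating coalition, only the network total of each signal matters.

**Lemma 1** *Suppose that at most $M$ adaptive measurements $(\phi^q,\sigma^q)$ are made and that $\mathbb E\sum_q(\|\phi^q\|_1/\sigma^q)^2\le M$. Let $\chi_q=|\phi^q|/\sigma^q$ if $S$ is nonseparating, and $\chi_q=\|\phi^q\|_1/\sigma^q$ otherwise. Then there are laws $Q_{f_S}$ such that, for every $f$,*

$$\mathrm{KL}(P_f\|Q_{f_S})\le3+O(N)\,\mathbb E\sum_q\min\{\chi_q^2,L\}.\tag{9}$$

**Proof:** Enlarge the view to include all announcements. By data processing, it suffices to bound the divergence for this view.

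Fix a measurement and condition on the past. The coalition's fresh coins and the masks on edges touching $S$ have a law that does not depend on $f$. Let $Q$ use that law. After these masks are subtracted, the announcements of $H$ have law $\mathcal N(v,\Gamma)$, where

$$v=(\phi_i/\sigma)_{i\in H},\qquad \Gamma=\tfrac1N I+2N^2M\,\mathcal L_H$$

and $\mathcal L_H$ is the Laplacian of the induced subgraph.

Suppose that $H$ is connected. Take $Q_1=\mathcal N(v',\Gamma)$, where every entry of $v'$ equals $-\sum_{i\in S}\phi_i/(\sigma|H|)$. The coalition can compute $v'$. The entries of $v-v'$ sum to $\phi/\sigma$, and its component orthogonal to the constant vector has norm at most $\|v\|$.

The nonzero eigenvalues of $\mathcal L_H$ are at least $N^{-2}$. Indeed, a unit vector with zero sum has two entries differing by at least $N^{-1/2}$, and these are joined by a path of fewer than $N$ edges. Therefore

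$$\mathrm{KL}(\mathcal N(v,\Gamma)\|Q_1)\le\tfrac N2\chi^2+\|v\|^2/M.\tag{10}$$

If $H$ is disconnected, take $v'=0$. Then (10) follows from $\Gamma\succeq I/N$.

Next let $Q_2=\mathcal N(0,\Gamma+MI)$. The formula for Gaussian divergence gives

$$\mathrm{KL}(\mathcal N(v,\Gamma)\|Q_2)\le\tfrac N2\log(1+NM)+\|v\|^2/M.$$

Let $Q$ use the mixture $(1-1/M)Q_1+Q_2/M$. Divergence from a mixture is at most divergence from any component plus the logarithm of its inverse weight. This measurement thus contributes at most

$$(2+\|v\|^2)/M+O(N)\min\{\chi^2,L\}.$$

The chain rule and the two hypotheses give (9). ■

To analyze an epoch, define its *energy*

$$E(I)=\sum_k\sum_Bd_k(B)^2,\qquad E_t=E([1,t]),$$

where $B$ ranges over dyadic intervals whose last step lies in $I$. Also let

$$\bar E_t=\sum_k\sum_Bd_k(B\cap[1,t])^2\ \ge E_t,$$

where $B$ now ranges over all dyadic intervals. Define $m_{k,t}$ by (7) with $d$ in place of $\hat d$.

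Condition on the history before the epoch. By Assumption 3, the numbers $d_{k,t}$ are then deterministic for all remaining steps, whether or not the epoch lasts that long. Draw all their measurement noises in advance. The following variables are centered Gaussians.

| Variable | Standard deviation at most |
|---|---|
| Error of a single measurement | Its noise level |
| $\hat m_{k,t}-m_{k,t}$ | $\sigma_1L^{3/2}$ |
| $e(I)-E(I)$, for any interval $I$ | $\sigma_1\sqrt{E(I)}$ |
| $\hat E_t-e([1,t])$ | $\sigma_2\sqrt L$ |
| $\sum_k\sum_{s\le t}d_{k,s}(\hat m_{k,s}-m_{k,s})$ | $\sigma_1L\sqrt{\bar E_t}$ |

For the last row, observe that $B\in\mathcal D(s-1)$ exactly when $B$ is the left half of a dyadic interval and $s$ lies in its right half $B^+$. The coefficient of the error in $\hat d_k(B)$ therefore has magnitude at most $L|d_k(B^+\cap[1,t])|$.

Let $\mathcal A$ be the event that, in every epoch of both copies, each listed variable has magnitude at most $\beta$ times its listed bound. There are $2^{O(L)}$ such variables. A conditional union bound gives $\Pr(\mathcal A^c)\le2^{-5L}$ when $c_0$ is large enough.

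**Lemma 2** *Consider an epoch with $\ell$ steps, and put $\delta_k=d_k([1,\ell])$. On $\mathcal A$ we have $E_{\ell-1}\le4\rho^2$ and $\|\delta\|_2\le3\sqrt L\rho$. If the epoch is complete, then $E_\ell\ge\rho^2$, $|h-h^\circ|\le\gamma\rho/8$ on $X$, and*

$$A:=\sum_{t\le\ell}\big(F_t(x_t)-F_t(z)\big)\le\frac1{4p}\sum_k\delta_k-\gamma\rho+\frac{\ell}{12\rho\sqrt L}.\tag{11}$$

*If the horizon interrupts the epoch, (11) holds with $+\gamma\rho$ in place of $-\gamma\rho$.*

**Proof:** We first examine the stopping rule. By (5) and the table,

$$|\hat E_t-E_t|\le\frac{\rho^2}4+\frac\rho4\sqrt{E_t}\le\frac{3\rho^2+E_t}8.$$

Hence $\hat E_t<2\rho^2$ implies $E_t\le4\rho^2$, and $\hat E_t\ge2\rho^2$ implies $E_t\ge\rho^2$. This proves both energy bounds. Decomposing $[1,\ell-1]$ into at most $L$ dyadic intervals gives

$$\|\delta\|_2\le\sqrt{LE_{\ell-1}}+\sqrt{2p}\le3\sqrt L\rho.$$

Each estimated plane has error at most $(1+\sqrt p)\beta\sigma_3\le\gamma\rho/8$ on $X$.

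For $t\le\ell$, the Cauchy–Schwarz inequality gives $|m_{k,t}|\le2L^{3/2}\rho$. Consequently $|\hat m_{k,t}|\le3L^{3/2}\rho$, and the clipping in (6) is inactive. Convexity of $F_t$ yields

$$A\le\frac1{4p}\sum_k\delta_k-\frac{G}{12pL^{3/2}\rho},\qquad G=\sum_k\sum_{t\le\ell}d_{k,t}\hat m_{k,t}.\tag{12}$$

Let $B_j(t)$ be the dyadic interval of level $j$ containing $t$. Its part before $t$ is the union of the members of $\mathcal D(t-1)$ of level less than $j$. Thus

$$m_{k,t}=\sum_{j=0}^{L-1}d_k\big(B_j(t)\cap[1,t-1]\big).$$

Apply the identity $\sum_{s<t}a_sa_t=\frac12(\sum a_t)^2-\frac12\sum a_t^2$ within each dyadic interval. This gives

$$\sum_k\sum_{t\le\ell}d_{k,t}m_{k,t}=\frac{\bar E_\ell}2-\frac L2\sum_k\sum_{t\le \ell}d_{k,t}^2\ge\frac{\bar E_\ell}2-pL\ell.$$

The last row of the table now implies

$$G\ge\frac{\bar E_\ell}2-\frac\rho4\sqrt{\bar E_\ell}-pL\ell\ge\frac{E_\ell}4-\frac{\rho^2}{16}-pL\ell.$$

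Substitute this into (12), using $E_\ell\ge\rho^2$ for a complete epoch and $E_\ell\ge0$ otherwise. ■

Lemma 2 gives a gain relative to an average over only $2p+1$ points. Convexity transfers this gain to the measure $\mu$. We use the following facts from [18, Section 5]. Linear images of log-concave measures are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>s)\le e^{1-s}$. In particular,

$$\Pr(\xi>s)\ge1/e-s\qquad(s\ge0).\tag{13}$$

**Lemma 3** *The point $z$ and the probe points lie in the interior of $X$. Let $\Delta$ be convex with $\Delta(z)=0$ and $\Delta(y_k)=\delta_k$, and let $h^\circ$ be the maximum of tangent planes at these points. If $\|\delta\|_2\le\eta$ and $\tau\ge80\eta$, then for an absolute constant $c_1\geq 1$,*

$$\tau\log\int e^{-h^\circ/\tau}d\mu\le-\frac1{4p}\sum_k\delta_k+\frac{c_1\eta^2}\tau.\tag{14}$$

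**Proof:** Change coordinates so that $z=0$ and $\Sigma=I$. Suppose that a point $v$ with $\|v\|<1/e$ is not interior to $X$. Then some unit vector $\theta$ satisfies $\langle\theta,x\rangle\le\|v\|$ throughout $X$, contrary to (13). This proves the first claim.

Let $g$ be the subgradient used at $0$. The inequalities $\langle g,y_k\rangle\le\delta_k$, applied in both directions along each axis, give $r\|g\|\le\eta$. Put $\alpha_k=\delta_k-\langle g,y_k\rangle$. Then $0\le\alpha_k\le2\eta$. Since the probe points come in opposite pairs, $\sum_k\alpha_k=\sum_k\delta_k$.

Write the subgradient at $y_k$ as $g+q_k$. Its tangent plane is nonpositive at $0$, so $\alpha_k\le\langle q_k,y_k\rangle\le r\|q_k\|$. The planes at $0$ and $y_k$ together give

$$h^\circ(x)-\langle g,x\rangle\ge\max\{0,\ \langle q_k,x\rangle-r\|q_k\|\}\ge5\alpha_k\mathbf 1_{U_k}(x),$$

where $U_k=\{x:\langle q_k,x\rangle\ge6r\|q_k\|\}$. By (13), $\mu(U_k)\ge1/e-6r>1/5$. Define

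$$Y(x)=\langle g,x\rangle+\frac1{4p}\sum_k5\alpha_k\mathbf 1_{U_k}(x).$$

Then $Y\le h^\circ$ and $\int Yd\mu\ge\frac1{4p}\sum_k\delta_k$. Also $|Y|\le\eta(40|\xi|+5)$ for a standardized linear marginal $\xi$ of $\mu$.

Since $\tau\ge80\eta$, the tail bound for $\xi$ gives $\int Y^2e^{|Y|/\tau}d\mu\le c_1\eta^2$. Apply $e^{-a}\le1-a+a^2e^{|a|}$ with $a=Y/\tau$, integrate, and use $\log(1+s)\le s$. This proves (14). ■

Fix $c_2=2304c_1$. With $\eta=3\sqrt L\rho$, we then have $\tau\ge80\eta$ and $c_1\eta^2/\tau\le\gamma\rho/4$.

**Lemma 4** *On $\mathcal A$, each copy has $O(p^3L^6)$ epochs. Its regret on the step losses is at most*

$$2c_2\,p^2L^{7/2}\rho_0+\frac n{12\rho_0\sqrt L}.\tag{15}$$

**Proof:** A complete epoch requires $\rho^2\le E_\ell\le2pLT^2$. There are therefore $O(L)$ phases, and (8) bounds the number of epochs.

Consider a phase with $n'$ steps and $J'$ complete epochs. Index its epochs by $\nu$. For an interrupted epoch, define $\Delta_\nu$ as in Stage 3 and take $h_\nu=h^\circ_\nu$. The regret of the phase against $u$ satisfies

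$$\mathcal R(u)=\sum_\nu\big(A_\nu-\Delta_\nu(u)\big)\le\sum_\nu\big(A_\nu-h_\nu(u)+\gamma\rho/8\big).$$

Let $\mu_1$ be the uniform measure. The normalizing constants of the updates telescope, so

$$\tau\log\int e^{\mathcal R/\tau}d\mu_1\le\sum_\nu\Big(A_\nu+\frac{\gamma\rho}8+\tau\log\int e^{-h_\nu/\tau}d\mu_\nu\Big).$$

Apply Lemmas 2 and 3 to each summand. Apart from the last term of (11), a complete epoch contributes at most

$$-\gamma\rho+\tfrac18\gamma\rho+\tfrac18\gamma\rho+\tfrac14\gamma\rho=-\tfrac12\gamma\rho.$$

An interrupted epoch contributes at most $\frac32\gamma\rho$, and there is at most one.

For any $u\in X$, the set $u+(X-u)/T$ has uniform measure $T^{-p}$. On that set $\mathcal R\ge\mathcal R(u)-1$, because $\mathcal R$ is $T$-Lipschitz. Since $1+\tau p\log T+\frac32\gamma\rho\le2\tau pL$, we obtain

$$\max_u\mathcal R(u)\le2\tau pL-\frac{J'\gamma\rho}2+\frac{n'}{12\rho\sqrt L}.\tag{16}$$

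For a finished phase, the first two terms of (16) sum to at most $-4\tau pL$. The final phase contributes at most $2\tau pL$ at its own value of $\tau$. If it has a predecessor, that predecessor's negative contribution cancels this amount. Otherwise the amount is the first term of (15). The last terms of (16) sum to at most the second term of (15). ■

We can now state the main result.

**Theorem 1** *Let Assumptions 1–3 hold. There is an absolute constant $c$ such that, for every*

$$R\ge c\,NpL^{3/2}\big(\sqrt{DT}+Dp^{3/2}L^2\big),\tag{17}$$

*a choice of $\rho_0$ gives the protocol of Section III regret $R$ and, simultaneously for all coalitions $S$,*

$$\Lambda_S\le\begin{cases}c\,Np^5L^9&\text{if $S$ is nonseparating},\\[2pt] c\,Np^5L^9+c\,N^2p^3L^7\,T/R&\text{if $S$ is separating}.\end{cases}\tag{18}$$

**Proof:** We treat regret first and then the two kinds of coalition.

*Regret.* Multiply (15) by $Nb$ and add the two copies. The event $\mathcal A^c$ contributes at most $NT2^{-5L}\le1$. Since $bn\le T+b$, there is an absolute constant $c'$ with

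$$\mathbb E\,\mathbf{Reg}_T^j\le c'NDp^2L^{7/2}\rho_0+\frac{NT}{\rho_0\sqrt L}.$$

Choose $\rho_0=R/(2c'NDp^2L^{7/2})$. For large enough $c$, condition (17) ensures that $\rho_0\ge\sqrt p$ and that both terms are at most $R/2$.

*Hypotheses of Lemma 1.* There are $O(p^2LT)$ measurements. In Stages 1 and 3 we have $\|\phi\|_1\le T$. In Stage 2,

$$\|e(I)\|_1\le\sum_k\sum_{B\text{ ending in }I}|\hat d_k(B)|\,|B|.\tag{19}$$

Given the history before an epoch, each $\hat d_k(B)$ has second moment at most $T^2+\rho^2$. Sum over all measurements that each epoch could make, and use (5) and $\rho\ge1$. This gives $\mathbb E\sum_q(\|\phi^q\|_1/\sigma^q)^2\le2^{O(L)}$, so Lemma 1 applies when $c_3$ is large enough. The event $\mathcal A^c$ contributes $O(1)$ to the expectation in (9). We work on $\mathcal A$ from now on.

*Nonseparating coalitions.* Consider an epoch with $\ell$ steps. The Stage 1 measurements before its last step contribute at most

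$$E_{\ell-1}/\sigma_1^2=O(L^3)$$

to the sum in (9). For dyadic $I\subset[1,\ell-1]$,

$$|e(I)|\le E(I)+\tfrac\rho4\sqrt{E(I)}\le3\rho\sqrt{E(I)}.$$

Each step belongs to at most $L$ dyadic intervals. The Stage 2 measurements before the last step therefore contribute at most

$$9\rho^2LE_{\ell-1}/\sigma_2^2=O(L^3).$$

The last step has $O(pL+p^2)$ measurements, including Stage 3, and each contributes at most $L$. An epoch thus contributes $O(p^2L^3)$. Lemmas 1 and 4 give the first line of (18).

*Separating coalitions.* Bound the last step of each epoch as above. For the other steps use $\min\{\chi^2,L\}\le\sqrt L\,\chi$. Stage 1 contributes at most

$$\sqrt L\cdot2pL\ell/\sigma_1=O(pL^3\ell/\rho).$$

Before the last step, $|\hat d_k(B)|\le2\rho+\beta\sigma_1\le3\rho$. By (19), Stage 2 contributes at most

$$\sqrt L\cdot L\cdot3\rho\cdot2pL\ell/\sigma_2=O(pL^{7/2}\ell/\rho).$$

These terms sum over epochs to $O(pL^{7/2}n/\rho_0)$. Substitute $n\le T/b+1$ and the value of $\rho_0$, and multiply by the factor $O(N)$ in (9). This gives the second line of (18). ■

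Theorem 1 covers two agents joined by one link, and it covers each agent against all the others together. The protocol does not need to know which coalition is curious.

## V. Lower Bounds

A separating coalition can observe the two sides of its cut individually. We show that it then learns about their losses even when these cancel in the network total. The argument applies to every protocol in the model of Section II.

**Theorem 2** *Suppose that a protocol has regret $R>0$ under Assumptions 1–3.*

*(a) Every separating coalition satisfies*

$$\Lambda_S\ge\frac1{16}\Big\lfloor\frac T{\lceil2R\rceil}\Big\rfloor.\tag{20}$$

*(b) If $X$ is a ball and $R\le T/8$, every coalition satisfies $\Lambda_S\ge\frac p2\log\frac T{8R}-\log2$.*

**Proof:** For (a), split $H$ into nonempty sets $H_1,H_2$ with no edge between them. Choose $i_1\in H_1$, $i_2\in H_2$ and $j\in S$. Projection along a diameter of $X$ gives a $1$-Lipschitz affine function $\psi$ with range $[-\frac12,\frac12]$.

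Form $K=\lfloor T/\lceil2R\rceil\rfloor$ segments of $\lceil2R\rceil$ rounds, and draw independent uniform signs $s_1,\dots,s_K$. During segment $k$, agent $i_1$ has loss $s_k\psi$ and agent $i_2$ has loss $-s_k\psi$. All other losses are zero. Let $W^k$ be the view through segment $k$. The chain rule gives

$$\Lambda_S\ge\sum_{k=1}^KI(s_k;W^k\mid s_1,\dots,s_{k-1}).\tag{21}$$

Fix $k$ and the earlier signs. For $a,a'\in\{\pm1\}$, let $P_{aa'}$ be the law of $W^k$ when the two losses in segment $k$ are $a\psi$ and $a'\psi$. By causality, we may set all later losses to zero.

Let $U\in[-1,1]$ be the average of $2\psi(x_{j,t})$ over segment $k$. It is a function of $W^k$. When $a=a'$, the network loss is $2a\psi$ on this segment and zero elsewhere. The regret guarantee gives

$$a\,\mathbb E_{aa}U\le-1+R/\lceil2R\rceil\le-\tfrac12.$$

The total variation distance between $P_{++}$ and $P_{--}$ is therefore at least $1/2$. Their Hellinger affinity $\int\sqrt{dP_{++}dP_{--}}$ is then at most $\sqrt{1-1/4}=\sqrt3/2$.

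We now apply the cut-and-paste argument of [15]. The sets $H_1$ and $H_2$ have independent private coins and interact only through $S$. By induction on rounds, their internal states are conditionally independent given the view. The conditional law of the next messages from $H_1$ into $S$ depends only on the past view and $a$. The same holds for $H_2$ and $a'$.

For each side, take the average of its two message kernels as a reference kernel. With respect to the resulting law of the view, $P_{aa'}$ has a product density $g_a(w)g'_{a'}(w)$. Hence

$$\int\sqrt{dP_{+-}dP_{-+}}=\int\sqrt{dP_{++}dP_{--}}\le\frac{\sqrt3}2.$$

Let $\bar P=(P_{+-}+P_{-+})/2$. The inequality $\mathrm{KL}(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2$ and the triangle inequality give

$$\tfrac12\mathrm{KL}(P_{+-}\|\bar P)+\tfrac12\mathrm{KL}(P_{-+}\|\bar P)\ge\tfrac14\int\big(\sqrt{dP_{+-}}-\sqrt{dP_{-+}}\big)^2\ge\frac{2-\sqrt3}4>\frac1{16}.$$

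The left side is the $k$th information in (21) for the fixed earlier signs. Averaging over those signs and summing proves (20).

For (b), choose a maximal $4R/T$-separated subset of the ball. It has at least $(T/8R)^p$ points, by comparison of volumes. Draw $u$ uniformly from it. Give one agent of $H$ the loss $\|x-u\|$ in every round, and give the others zero.

The average play $\bar x$ of any $j\in S$ satisfies $\mathbb E\|\bar x-u\|\le R/T$. By Markov's inequality, the point of the subset nearest to $\bar x$ equals $u$ with probability at least $1/2$. Fano's inequality completes the proof. ■

Combining the two theorems gives the dichotomy.

**Corollary 1** *Fix the network and $X$, and let Assumptions 1–3 hold. For all sufficiently large $T$ and $\sqrt T\log^2T\le R\le T/3$, the least leakage to $S$ among protocols with regret $R$ is $O(\log^9T)$ if $S$ is nonseparating. It is $\Omega(T/R)$ and $O((T/R)\log^9T)$ if $S$ is separating. One protocol attains all these upper bounds.*

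## VI. Conclusion

We determined, up to logarithmic factors in fixed dimension, how much every coalition on a fixed network must learn as the price of small local regret. A coalition that leaves the other agents connected need only learn polylogarithmically many bits about their entire streams, whatever its size. A coalition that separates them must learn of order $T/R$ bits. This gives a quantitative answer to the privacy concern raised in [1] and to the connectivity question of [3].

The result is asymptotic. The powers of $p$, $N$ and $\log T$ in Theorem 1 are not claimed to be optimal, and our smallest regret bound exceeds $\sqrt T$ by a factor of order $\log^{3/2}T$. The protocol uses real-valued messages and exact means and covariances of explicit log-concave densities. Its guarantee bounds mutual information and is not a differential privacy guarantee. Losses that react to past plays, and agents that depart from the protocol, are not covered.
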